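# Reunion sums of $N$ vicious walkers over irregular modes: a wider critical window for large $N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized reunion probabilities of $N$ non-intersecting Brownian motions on a segment of length $L$ are Coulomb gas sums over integer modes. They have a third order transition at $L_c\propto\sqrt N$, rounded by Tracy–Widom laws in a window of relative width $N^{-2/3}$. We ask how much of this depends on the modes being equally spaced. We replace the integers by a polynomially separated set of density one, whose number of points in an interval of length $x$ deviates from $x$ by $O(x^H)$ in every moment, with $1/3<H<1$. Near $L_c$, the third order behavior persists outside a window of relative width $N^{-2(1-H)/(3-H)}$. For each such $H$ we construct a set for which this width cannot be reduced. When the rescaled counting function has a limit, we obtain the double scaling limit in terms of an obstacle problem for $\sqrt{-d^2/dx^2}$. For Poisson modes the relative width is $N^{-2/5}$, the free energy varies across the window on the scale $N^{4/5}$, and the scaling function is random. Its left tail matches the third order transition. Its right tail is a power law, whose amplitude we compute exactly.

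## 1 Introduction

Vicious walkers, that is, random walkers which are not allowed to meet, were studied by Fisher as a model of wetting and melting [1]. A basic quantity is the probability that $N$ of them, released together, are together again at a later time. For Brownian walkers on a segment of length $L$, Forrester, Majumdar and Schehr [2] identified the normalized reunion probability with a Yang–Mills partition function on the sphere. It is a sum over $N$ repelling charges placed on the integers, which label the modes of the segment. Since each mode holds at most one charge, the sum undergoes the Douglas–Kazakov transition [3,4] at a size $L_c\propto\sqrt N$.

Schehr, Majumdar, Comtet and Forrester [5] described the three regimes of these sums and how they match. Below $L_c$ the free energy is of order $N^2$ and vanishes like $(L_c-L)^3$. For $|L-L_c|\sim N^{-1/6}$ the sum is given by Tracy–Widom distributions. Above $L_c$ it equals one up to an exponentially small term. Rigorous results on the transition and on the critical regime are in [6,7,8].

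The first regime is derived from the density of the modes alone. The other two use the arithmetic of the integers, through Poisson summation. It is therefore natural to ask how far the picture extends to other sets of modes with the same density.

Earlier work on general sets of sites is of two kinds. At leading order, the theory of Rakhmanov [9], Dragnev and Saff [10] and Beckermann [11] shows that only the density matters, under mild separation conditions. Finer asymptotics are known when the sites are quantiles of an analytic density [12] or have a lattice structure [13]. We know of no result on the critical window for rough or random sites.

In this paper we show that the window $N^{-1/6}$ and its Tracy–Widom laws do not extend to such sites, and we determine what replaces them. The new scale can be guessed in the manner of Harris [14]. At the critical point, an interval of length $\ell$ around the origin contains about $\ell^3/N^2$ vacant sites. If the number of sites in it fluctuates by $\ell^H$, the vacancies can be exhausted up to the length $\ell\sim N^{2/(3-H)}$. We prove that this scale is correct for $1/3<H<1$. For Poisson sites, where $H=1/2$, the window in $L$ grows like $N^{1/10}$.

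The proof starts from Rakhmanov's method of discretizing a constrained equilibrium measure and applying Lagrange interpolation. We need a quantitative form of it, because for Poisson sites the effect on the free energy is of order $N^{4/5}$, below the usual $O(N\ln N)$ error of a Coulomb gas estimate. The limit is a nonlocal relative of the concave majorant of Brownian motion with parabolic drift [15]. Obstacle problems of the same type describe elastic contact with a rough surface [16].

Section 2 defines the models and states the results. Section 3 derives a variational formula at finite $N$. Section 4 treats the double scaling regime and the left tail, and section 5 computes the right tail. We conclude in section 6. A lemma on the obstacle problem is proved in Appendix A.

## 2 Models and main results

Let $\Lambda\subset\mathbb R$ be a locally finite set of sites, possibly random. We consider

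$$
Z_N(L)=\frac{\sum_{x\in\Lambda^N}\Delta(x)\,e^{-\alpha\sum_i x_i^2}}{\int_{\mathbb R^N}\Delta(x)\,e^{-\alpha\sum_i x_i^2}\,dx}
\tag{1}
$$

in the following three cases. In models A and C we require $\Lambda=-\Lambda$.

| | Model A (absorbing) | Model B (periodic) | Model C (reflecting) |
|---|---|---|---|
| $\Delta(x)$ | $\prod_i x_i^2\prod_{i<j}(x_i^2-x_j^2)^2$ | $\prod_{i<j}(x_i-x_j)^2$ | $\prod_{i<j}(x_i^2-x_j^2)^2$ |
| $\alpha$ | $\pi^2/(2L^2)$ | $2\pi^2/L^2$ | $\pi^2/(2L^2)$ |
| $L_c$ | $\sqrt{2N}$ | $2\sqrt N$ | $\sqrt{2N}$ |
| $n$ | $2N$ | $N$ | $2N$ |

For $\Lambda=\mathbb Z$ these are the quantities $\tilde F_N$, $\tilde G_N$ and $\tilde E_N$ of [5]. We set $r=L/L_c$, so that $\alpha=\pi^2/(2nr^2)$ in all three models. We study the pressure

$$
\Pi_N(L)=\frac nN\,L\,\frac{\partial}{\partial L}\ln Z_N(L).
$$

In this notation the third order law of [5] reads $\Pi_N\simeq 8n^2(1-r)_+^2$ near $r=1$.

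**The sites.** Define the deficit $d$ by $d(0)=0$ and

$$
d(y)-d(x)=y-x-\#\big(\Lambda\cap(x,y]\big),\qquad x<y.
$$

Fix $H\in(1/3,1)$. We use three assumptions.

1. *Fluctuations.* For each $p\ge1$ there is $C_p$ such that $\mathbb E|d(x)-d(y)|^p\le C_p(1+|x-y|)^{pH}$ for all $x,y$.
2. *Separation.* For some $C_0$, the probability that two sites in $[-R,R]$ are closer than $R^{-C_0}$ tends to zero as $R\to\infty$.
3. *Scaling.* As $R\to\infty$, the finite dimensional laws of $R^{-H}d(R\,\cdot)$ converge to those of a process $B$.

By assumption 1 and Kolmogorov's criterion, $B$ may be taken continuous. The following sets satisfy all three assumptions.

- The Poisson process of intensity one. Here $H=1/2$ and $B$ is a two-sided standard Brownian motion.
- The lattice $p\mathbb Z$, $0<p<1$, with each site kept independently with probability $p$. Here $H=1/2$ and $B$ is $\sqrt{1-p}$ times a Brownian motion.
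- The symmetric versions of these two sets, obtained by reflecting their positive halves. Here $B$ is extended from $x>0$ as an odd function.
- The deterministic set $\Lambda_H=\{\pm(j+j^H):j=0,1,2,\dots\}$. Here $B(x)=\operatorname{sgn}(x)|x|^H$, because $d(x)=j^H+O(1)$ between the $j$-th positive site and the next.
- The integers, with any $H$ and $B=0$.

For the Poisson process the Mecke formula gives $\mathbb E Z_N(L)=1$ for all $N$ and $L$. The effects below are thus invisible in the average of $Z_N$.

**The scaling function.** Let $|D|=\sqrt{-d^2/dx^2}$, that is,

$$
|D|\phi(x)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{\phi(x)-\phi(y)}{(x-y)^2}\,dy .
$$

Let $\mathcal C$ be the set of smooth compactly supported $\phi\ge0$ with $|D|\phi\le1$ on $\mathbb R$. Define

$$
J(s)=\sup_{\phi\in\mathcal C}\Big[-\int B\phi'\,dx-\int(s+x^2)\,\phi\,dx\Big].
\tag{2}
$$

The scaling variables are

$$
\ell=\Big(\frac{8n^2}{\pi^2}\Big)^{1/(3-H)},\qquad
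L(s)=L_c\,\big(1+s\,\ell^{H-1}\big),\qquad
\Xi_N(s)=\frac{\Pi_N(L(s))}{2\pi\,\ell^{1+H}} .
\tag{3}
$$

The third order law becomes $\Xi_N(s)\simeq\frac\pi2s^2$ for $s<0$ and $\Xi_N(s)\simeq0$ for $s\ge0$.

**Theorem 1 (central part).** *Let $1/3<H<1$ and assume 1–3. In each model, $\Xi_N$ converges in law to $J$, for the topology of uniform convergence on compact sets. Consequently, in the same sense,*

$$
\frac nN\,\ell^{-2H}\,\ln\frac{Z_N(L(s))}{Z_N(L_c)}\ \longrightarrow\ 2\pi\int_0^sJ(t)\,dt .
$$

**Theorem 2 (tails).** *(a) Under the same assumptions, almost surely $J$ is finite, convex and non-increasing, $J(s)\to0$ as $s\to+\infty$, and $J(s)\sim\frac\pi2s^2$ as $s\to-\infty$.*

*(b) If $B$ is a standard Brownian motion, two-sided or extended as an odd function, then*

$$
\sqrt s\,J(s)\to1\quad\text{in probability as }s\to+\infty .
$$

*In this case $J$ is almost surely positive everywhere, and $J(s)$ is a non-constant random variable for each $s$.*

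The next two statements show that the width of the window in (3) is sharp.

**Theorem 3 (upper bound on the window).** *Let $1/3<H<1$ and assume only 1 and 2. Let $s_N$ satisfy $|L(s_N)/L_c-1|\le(\ln n)^{-4}$. If $s_N\to-\infty$, then $\Xi_N(s_N)/s_N^2\to\pi/2$ in probability. If $s_N\to+\infty$, then $\Xi_N(s_N)\to0$ in probability.*

**Corollary 4 (lower bound on the window).** *For every $H\in(1/3,1)$ and $\Lambda=\Lambda_H$, the limit of $\Xi_N(s)$ is strictly positive for every real $s$. For $\Lambda=\mathbb Z$ it is zero for all $s\ge0$. Moreover, for $\Lambda_H$ and for Poisson sites, and every $t>0$,*

$$
Z_N(L_c+tN^{-1/6})\big/Z_N(L_c)\to\infty\quad\text{in probability}.
$$

*Hence no choice of normalizing constant restores the Tracy–Widom limits of [5].*

For model B on Poisson sites, the results can be summarized as

$$
L\,\partial_L\ln Z_N\simeq
\begin{cases}
8N^2(1-r)^2, & s\to-\infty,\\[2pt]
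2\pi\,(8N^2/\pi^2)^{3/5}\,J(s), & s=(8N^2/\pi^2)^{1/5}(r-1)\text{ fixed},\\[2pt]
4\sqrt2\,N\,(r-1)^{-1/2}, & s\to+\infty,
\end{cases}
\tag{4}
$$

where $N\to\infty$ is taken first. The first line matches the rate function $\frac83(1-r)^3$ of [5]. The last line replaces their exponentially small right tail by a power law.

*Remark on the walkers.* This remark is not used in the proofs. Let $0<\lambda_1<\lambda_2<\cdots$ with $\lambda_j=j$ for large $j$. By inverse spectral theory [17], some $q\in L^2(0,\pi)$ has Dirichlet eigenvalues $\lambda_j^2$ and normalized eigenfunctions with $\psi_j'(0)^2=2\lambda_j^2/\pi$. The fermionic derivation in [5] uses only these data. Thus model A on $\{\pm\lambda_j\}$ is the normalized reunion weight of walkers between absorbing walls in the potential $\frac{\pi^2}{2L^2}q(\pi x/L)$. Our estimates use the sites outside $[-2n,2n]$ only through a growth bound, so each symmetric example can be put in this form, with a potential depending on $N$.

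## 3 Derivation of a variational formula for the pressure

### 3.1 Expression in terms of discrete orthogonal polynomials

Let $p_k$ be the monic orthogonal polynomials for the norm $\|P\|^2=\sum_{\lambda\in\Lambda}P(\lambda)^2e^{-\alpha\lambda^2}$, and let $h_k=\|p_k\|^2$. They satisfy

$$
xp_k=p_{k+1}+b_kp_k+R_kp_{k-1},\qquad R_k=h_k/h_{k-1},\quad R_0=0,
$$

with $b_k=0$ if $\Lambda$ is symmetric. As in [4,5], differentiating $h_k$ gives $-\partial_\alpha\ln h_k=R_{k+1}+b_k^2+R_k$.

The numerator of (1) is $N!$ times $\prod_{j<N}h_{2j+1}$, $\prod_{j<N}h_j$ or $\prod_{j<N}h_{2j}$ in models A, B and C. The denominators are proportional to $\alpha^{-N^2-N/2}$, $\alpha^{-N^2/2}$ and $\alpha^{-N^2+N/2}$.

The zeros of $p_n$ are the eigenvalues of multiplication by $x$, compressed to polynomials of degree less than $n$. The sum of their squares is therefore $S_n=\sum_{k<n}(b_k^2+2R_k)$. It follows that

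$$
\Pi_N=2\alpha S_n-n^2+
\begin{cases}
4\alpha R_n-n & \text{in model A},\\
2\alpha R_n & \text{in model B},\\
n & \text{in model C}.
\end{cases}
\tag{5}
$$

It remains to estimate $S_n$ and to bound $R_n$.

### 3.2 The obstacle problem

Let $\Omega$ be a bounded open interval. Write $\mathcal C(\Omega)$ for the elements of $\mathcal C$ supported in $\Omega$, and $\mathsf H_\Omega$ for the functions in $H^{1/2}(\mathbb R)$ that vanish outside $\Omega$. Let $\mathcal E(u,v)=\langle u,|D|v\rangle$. For a bounded function $f$, set

$$
J_\Omega(f)=\sup_{\phi\in\mathcal C(\Omega)}\int f\phi,\qquad
W_\Omega(f)=\max_{u\in\mathsf H_\Omega,\ u\ge0}\Big[\int fu-\tfrac12\mathcal E(u,u)\Big].
$$

We will often use that $\mathcal C$ is invariant under translations and under the scalings $\phi\mapsto R\,\phi(\cdot/R)$.

**Lemma 5.** *The maximizer $u$ in $W_\Omega(f)$ exists and is unique. It has the following properties.*

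*(i) $f\le|D|u\le f_+$ in $\Omega$, and $|D|u=f$ almost everywhere on $\{u>0\}$.*

*(ii) If $u_*\in\mathsf H_\Omega$, $u_*\ge0$, $|D|u_*\in L^2$ and $|D|u_*\ge f$ in $\Omega$, then $u\le u_*$.*

*(iii) $\int u=J_\Omega(f)$.*

*Moreover, (iv) $W_\Omega(f)=\int_0^\infty J_\Omega(f-c)\,dc$.*

The proof is in Appendix A. We also need two explicit functions. For $b>0$,

$$
|D|\,(b^2-x^2)_+^{1/2}\le1,\qquad
|D|\,\tfrac13(b^2-x^2)_+^{3/2}=\tfrac12b^2-x^2+|x|\,(x^2-b^2)_+^{1/2}.
\tag{6}
$$

Both follow from the identity $|D|\operatorname{Im}F=-\operatorname{Re}F'$ for $F$ analytic and decaying in the upper half plane. One takes $F=(z^2-b^2)^{1/2}-z$ and $F=(z^2-b^2)^{3/2}-z^3+\frac32b^2z$.

If the sites imposed no constraint, the density of $n$ charges would be the semicircle

$$
\rho(x)=\frac1r\Big(1-\frac{x^2}{a^2}\Big)_+^{1/2},\qquad a=\frac{2nr}{\pi},\qquad \int x^2\rho\,dx=\frac{n^2}{2\alpha}.
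$$

Cut the line into blocks $(jm,(j+1)m]$. Let $\sigma$ be equal, on each block, to the number of sites in that block divided by $m$. The following statement is deterministic.

**Proposition 6.** *Let $\eta=(\ln n)^{-4}$, $1\le m\le\sqrt n$ and $|r-1|\le\eta$. Suppose that*

*(a) $|\sigma-1|\le\eta$ on $[-n,n]$;*

*(b) the sites in $[-n,n]$ are at least $n^{-C_0}$ apart;*

*(c) for every $x\ge n$ there are at most $3x$ sites in $[-x,x]$.*

*Put $I=J_{(-a,a)}(\rho-\sigma)$. Then, for $n$ large,*

$$
\Pi_N=2\pi I\,\big(1+O(1/\ln n)\big)+O(nm\ln n),
$$

*with constants depending only on $C_0$.*

The proof occupies the next two subsections. We write $U^\mu(x)=-\int\ln|x-y|\,d\mu(y)$, and we identify measures with their densities.

### 3.3 Coulomb gas analysis

Take $\Omega=(-a,a)$ and $f=\rho-\sigma$, and let $u$ be given by Lemma 5. Thus $\int u=I$.

Since $2ra^2<n^2$, we have $f\le3\eta-x^2/n^2$ on $\Omega$. Let $b^2=6\eta n^2$. By (6) and Lemma 5(ii), $u\le(b^2-x^2)_+^{3/2}/(3n^2)$. Hence

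$$
\operatorname{supp}u\subset[-b,b],\qquad I\le\frac{\pi b^4}{8n^2},\qquad M:=\frac In=O(\eta^2n).
\tag{7}
$$

Let $g=|D|u$. It is bounded on $\Omega$, and for $|x|\ge2b$,

$$
0\le-g(x)=\frac1\pi\int\frac{u(y)\,dy}{(x-y)^2}\le\frac{4I}{\pi x^2}\le\eta .
\tag{8}
$$

The Fourier transform shows that $\int g=0$ and that $U^g-\pi u$ is constant. Since $|g(x)|\le C\min(1,n^2/x^2)$, the function $u$ is continuous, and

$$
|u(x)-u(x')|\le Cm\ln n\qquad\text{for }|x-x'|\le m .
\tag{9}
$$

The density $\rho-g$ has a tail $\tau=-g\,\mathbf 1_{|x|>a}$, which we sweep back onto $[-a,a]$. We use the following facts from [18, Section II.4]. For real $|z|>a$, the harmonic measure of $[-a,a]$ seen from $z$ has the probability density

$$
\omega(z,y)=\frac{\sqrt{z^2-a^2}}{\pi|z-y|\sqrt{a^2-y^2}} .
$$

On $[-a,a]$ its potential equals $-\ln|x-z|+\operatorname{arccosh}(|z|/a)$.

Set

$$
\hat\tau(y)=\int\omega(z,y)\,\tau(z)\,dz,\qquad \nu=g\mathbf 1_\Omega-\hat\tau,\qquad \mu=\rho-\nu .
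$$

From (8) and $|z-y|\ge|z|-a$ we get

$$
0\le\hat\tau(y)\le\frac{CM}{\sqrt{a^2-y^2}} .
\tag{10}
$$

The signed measure $\nu$ has mass zero and is supported in $[-a,a]$, where $U^\nu=\pi u+\text{const}$. By Lemma 5(i), $\mu\ge\min(\rho,\sigma)\ge0$. Its mass is $n$. We need three properties of $\mu$.

*The second moment.* Use the expansion

$$
-\ln|a\cos\vartheta-a\cos\vartheta'|=\ln(2/a)+\sum_{k\ge1}\tfrac2k\cos k\vartheta\cos k\vartheta' .
$$

Comparing the coefficients of $\cos2\vartheta$ in $U^\nu=\pi u+\text{const}$ gives

$$
\int y^2\,d\nu=-\int u(y)\,\frac{a^2-2y^2}{\sqrt{a^2-y^2}}\,dy .
$$

Since $\alpha a=\pi/r$, it follows from (7) that

$$
2\alpha\int y^2\,d\mu-n^2=2\pi I\,(1+O(\eta)).
\tag{11}
$$

*The effective potential.* Choose the constant $\kappa$ so that $\Phi=U^\mu+\alpha x^2/2-\kappa$ equals $-\pi u$ on $[-a,a]$. The potential $U^\nu$ is continuous, and harmonic off $[-a,a]$, including at infinity. Therefore, for $|x|>a$,

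$$
\Phi(x)=\alpha\int_a^{|x|}\sqrt{y^2-a^2}\,dy-\pi\int\omega(x,y)\,u(y)\,dy .
$$

With $\delta=|x|-a$, the first term is at least $c\,\delta^{3/2}n^{-1/2}$. The subtracted term lies between $0$ and $CM\min(1,\sqrt{\delta/n})$. Using (7), we obtain

$$
\Phi\ge-CM\eta\ \ (|x|\ge a),\qquad
\Phi\le Cm\ \ (|x|\le a+m),\qquad
\Phi\ge\frac{cx^2}{n}\ \ (|x|\ge n).
\tag{12}
$$

*The constraint.* On $\Omega$ we have $\rho-g\le\sigma$, with equality on $\{u>0\}$. So $\mu$ exceeds $\sigma$ by at most $\hat\tau$.

For $2b\le|x|\le a-\eta n$ there is no excess. Indeed, (8) gives $\sigma-\rho+g\ge20\eta$ there, while (10) gives $\hat\tau=O(\eta^{3/2})$. Integrating (10) over the rest of $\Omega$, we find

$$
\int(\mu-\sigma)_+\le CM\sqrt\eta .
\tag{13}
$$

### 3.4 From the density to the polynomials

Remove the excess (13) and put it back anywhere in $\Omega$ where there is room. This is possible because $\int_\Omega\sigma\ge2a(1-\eta)>n$. We obtain a density $\mu_1$ of mass $n$ with $0\le\mu_1\le\sigma$, and $\mu_1=\sigma$ on $\{u>0\}$.

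In the block $(jm,(j+1)m]$ select

$$
\big\lfloor\mu_1(-\infty,(j+1)m]\big\rfloor-\big\lfloor\mu_1(-\infty,jm]\big\rfloor
$$

sites. This number is at most the number of sites in the block, and it equals that number if the block lies in $\{u>0\}$. The selected set $Y$ has $n$ elements and lies in $[-a-m,a+m]\subset[-0.7n,0.7n]$. It satisfies

$$
\sup_x\big|\#(Y\cap(-\infty,x])-\mu(-\infty,x]\big|\le C(m+M\sqrt\eta).
\tag{14}
$$

Put

$$
\Theta=(m+M\sqrt\eta)\ln n,\qquad Q(x)=\prod_{y\in Y}(x-y).
$$

Note that $\ln n\le\Theta=o(n)$.

For every real $x$, the function $y\mapsto\ln\max(|x-y|,1)$ has total variation $O(\ln n)$ on $[-n,n]$. By (14), its sum over $Y$ and its integral against $\mu$ differ by $O(\Theta)$.

We now remove the truncation at distance $1$. By (10), this changes the integral by $O(1+M/\sqrt n)=O(\Theta)$. It can only decrease the sum. If $x\in Y$ and the term $y=x$ is omitted, the decrease is $O(m\ln n)$, by (a) and (b). Thus

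$$
|Q(x)|e^{-\alpha x^2/2}\le e^{-\kappa-\Phi(x)+C\Theta}\ \ (x\in\mathbb R),\qquad
|Q'(y)|e^{-\alpha y^2/2}\ge e^{-\kappa-C\Theta}\ \ (y\in Y),
\tag{15}
$$

where the second bound also uses (12).

A site in $[-a,a]\setminus Y$ belongs to a block that contains a zero of $u$. By (9), $\Phi\ge-C\Theta$ at that site. By (12), the same bound holds at the sites outside $[-a,a]$. Summing the squares in (15) with the help of (c) and (12), and using that $p_n$ has minimal norm among monic polynomials of degree $n$, we get

$$
\|p_n\|\le\|Q\|\le e^{-\kappa+C\Theta}.
$$

Hence $|p_n(y)/Q'(y)|\le e^{C\Theta}$ for $y\in Y$. Lagrange interpolation then gives, for complex $|z|\ge n$,

$$
\Big|\frac{p_n(z)}{Q(z)}\Big|=\Big|1+\sum_{y\in Y}\frac{p_n(y)}{Q'(y)(z-y)}\Big|\le e^{C\Theta}.
\tag{16}
$$

Next we locate the zeros of $p_n$. Let $P$ have degree less than $n$. Interpolating $P$ on $Y$ and using (15) and (12), we find

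$$
|P(x)|e^{-\alpha x^2/2}\le e^{C\Theta-cx^2/n}\,\|P\|\qquad\text{for real }|x|\ge n .
$$

By (c), it follows that $\|xP\|\le2n\|P\|$. So all zeros of $p_n$ lie in $[-2n,2n]$. Taking $P=p_{n-1}$ also gives $R_n\le4n^2$.

The function $\zeta\mapsto\ln\big[(p_n/Q)(2n/\zeta)\big]$ is therefore analytic in the unit disc and vanishes at $0$. By (16), its real part is at most $C\Theta$. By Carathéodory's inequality, all its Taylor coefficients are at most $2C\Theta$ in modulus. The coefficient of $\zeta^2$ is $(\sum_{y\in Y}y^2-S_n)/(8n^2)$. Together with (14), this yields

$$
S_n=\int y^2\,d\mu+O(n^2\Theta).
$$

Finally, $\alpha=O(1/n)$ and $n\Theta=nm\ln n+I/\ln n$. Equations (5) and (11) now give Proposition 6. ∎

## 4 Large $N$ analysis in the double scaling regime

### 4.1 Continuity of the variational problem

Fix $\gamma\in(1/3,H)$ and $0<\beta<\min(1,3\gamma-1)$, and let $w(x)=(1+x^2)^{\beta/2}$. For functions with $B(0)=0$ we use the norm

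$$
\|B\|_*=\sup_{0<|x-y|\le1}\frac{|B(x)-B(y)|}{w(x)\,|x-y|^\gamma}.
$$

Since $w(x+y)\le Cw(x)w(y)$, we have for all $x,y$

$$
|B(x+y)-B(x)|\le C\|B\|_*\,w(x)\,\big(|y|^\gamma+|y|^{1+\beta}\big).
\tag{17}
$$

The constraint defining $\mathcal C$ is one-sided. The next lemma shows that it nevertheless allows us to integrate against a rough function.

**Lemma 7.** *Every $\phi\in\mathcal C$ satisfies*

$$
\|\phi\|_\infty\le2\|\phi\|_1^{1/2},\qquad
\Big|\int B\phi'\Big|\le C\|B\|_*\int w\,(\phi^\gamma+\phi).
$$

*Proof.* Let $P_t=e^{-t|D|}$, which is convolution with $t/(\pi(t^2+x^2))$. Then

$$
\phi-P_t\phi=\int_0^tP_{t'}|D|\phi\,dt'\le t .
$$

Hence $\phi\le t+\|\phi\|_1/(\pi t)$ for all $t>0$, which gives the first bound. We also get $(\phi-P_t\phi)_+\le\min(\phi,t)$.

The second differences of $w$ satisfy $|w(x+y)+w(x-y)-2w(x)|\le C\min(y^2,|y|^\beta)$. So $|P_tw-w|\le Ct$. Writing $|v|=2v_+-v$, we deduce

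$$
\int w\,|\phi-P_t\phi|\le2\int w\min(\phi,t)+Ct\int\phi .
\tag{18}
$$

By mollifying $B$, we may assume that $\xi=B'$ is smooth and $O(w)$. The derivative of the kernel of $P_t$ has integral zero and is bounded by $Ct/(t+|x|)^3$. So (17) gives $|P_t\xi|\le C\|B\|_*\,w\,t^{\gamma-1}$ for $t\le1$.

Now decompose

$$
\int\xi\phi=\int(P_1\xi)\,\phi+\sum_{t=2^{-j},\ j\ge1}\int(P_t\xi)\,(\phi-P_t\phi).
$$

Insert (18), and use that $\sum_tt^{\gamma-1}\min(\phi,t)\le C\phi^\gamma$ and $\sum_tt^\gamma\le C$. This gives the second bound. ∎

Let $\mathcal J(B,s,c)$ be the supremum (2) with $s+cx^2$ in place of $s+x^2$.

**Lemma 8.** *On $\{\|B\|_*<\infty\}\times\mathbb R\times(1/2,\infty)$, the function $\mathcal J$ is finite, nonnegative, convex and continuous. It tends to zero as $s\to+\infty$, uniformly for $c>1/2$ and bounded $\|B\|_*$.*

*Proof.* It is a supremum of linear functions, one of which is zero. So it is convex and nonnegative.

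Let $K=C\|B\|_*$, with $C$ from Lemma 7. For bounded $K$ and $s$, there are $C_1$ and $R$ such that

$$
s+cx^2-Kw\ge\tfrac14(1+x^2)-C_1\mathbf 1_{|x|\le R}.
$$

By Lemma 7, the quantity being maximized is at most

$$
\int\Big[Kw\phi^\gamma-\tfrac18(1+x^2)\phi\Big]dx+4RC_1\|\phi\|_1^{1/2}-\tfrac18\|\phi\|_1 .
$$

The sum of the last two terms is bounded above. Maximizing pointwise over the value of $\phi$, the integrand is at most

$$
C(Kw)^{1/(1-\gamma)}(1+x^2)^{-\gamma/(1-\gamma)} .
$$

This is integrable because $\beta<3\gamma-1$. Thus $\mathcal J$ is locally bounded, and a locally bounded convex function on an open subset of a normed space is continuous.

For large $s$ we have $s+cx^2-Kw\ge\frac14(s+x^2)$. The same maximization gives

$$
\mathcal J\le C\int(Kw)^{1/(1-\gamma)}(s+x^2)^{-\gamma/(1-\gamma)}\,dx,
$$

which tends to zero by dominated convergence. ∎

### 4.2 The central part: proof of Theorem 1

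We have $\ell^{1+H}\asymp n^{1+\theta}$, where

$$
\theta=\frac{3H-1}{3-H}\in(0,1).
$$

Take $m=n^{\theta/2}$. Then $nm\ln n=o(\ell^{1+H})$ and $m=o(\ell)$.

By assumption 1, a given block violates (a) with probability $O\big((\eta m^{1-H})^{-p}\big)$. Likewise, $(-k-1,k+1]$ contains more than $3k$ sites with probability $O(k^{-p(1-H)})$. Taking $p$ large and using assumption 2, we see that (a)–(c) hold with probability tending to one.

Let $\bar d$ be the linear interpolation of $d$ between the multiples of $m$, so that $\bar d'=1-\sigma$. Put

$$
B_n(x)=\ell^{-H}\bar d(\ell x),\qquad g_{n,s}(x)=\ell^{1-H}\big(1-\rho(\ell x)\big),\qquad r=1+s\ell^{H-1}.
$$

Rescaling the test functions by $\ell$ gives $I=\ell^{1+H}J_n(s)$, where

$$
J_n(s)=\sup_{\phi\in\mathcal C((-a/\ell,\,a/\ell))}\Big[-\int B_n\phi'-\int g_{n,s}\,\phi\Big].
$$

So, with probability tending to one, Proposition 6 gives

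$$
\Xi_N(s)=(1+o(1))\,J_n(s)+o(1)\qquad\text{uniformly for }|r-1|\le\eta .
\tag{19}
$$

*The noise.* Assumption 1 implies $\mathbb E|B_n(x)-B_n(y)|^p\le C_p|x-y|^{pH}$ for all $x,y$. At distances below $m/\ell$ this follows from the linear interpolation.

By Kolmogorov's criterion, for $\gamma<\gamma'<H$, the $\gamma'$-Hölder constants of $B_n$ on the intervals $[j,j+2]$ have all moments bounded uniformly in $j$ and $n$. A union bound shows that the norm with parameters $(\gamma',\beta/2)$ has bounded moments. Balls for that norm are compact for $\|\cdot\|_*$. Hence $B_n$ is tight for $\|\cdot\|_*$, and under assumption 3 it converges in law to $B$.

*The drift.* By the choice of $\ell$, for $|x|<a/\ell$,

$$
1-\rho(\ell x)^2=2\ell^{H-1}\big(s'+r^{-4}x^2\big),\qquad s'=\frac{1+r}{2r^2}\,s .
$$

Since $1-\rho\ge\frac12(1-\rho^2)$,

$$
g_{n,s}(x)=\frac{2\,(s'+r^{-4}x^2)}{1+\rho(\ell x)}\ \ge\ s'+r^{-4}x^2 .
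\tag{20}
$$

Suppose for a moment that $B_n\to B$ in norm and $s_n\to s$. The inequality in (20) and Lemma 8 give $\limsup J_n(s_n)\le\mathcal J(B,s,1)$. The equality in (20) shows that $g_{n,s_n}\to s+x^2$ locally uniformly. Testing with a fixed $\phi$ then gives $\liminf J_n(s_n)\ge\mathcal J(B,s,1)$.

The same argument applies along subsequences. By tightness, $J_n(s)-\mathcal J(B_n,s,1)\to0$ in probability, uniformly for bounded $s$. The first claim of Theorem 1 follows from (19) and the continuity of $\mathcal J$. The second follows by integrating

$$
\frac nN\,\frac{d}{ds}\ln Z_N(L(s))=\frac{2\pi\ell^{2H}}{r}\,\Xi_N(s).\qquad∎
$$

### 4.3 The left tail and the matching: proofs of Theorems 2(a) and 3

We first show that $\mathcal J(0,-1,1)=\pi/2$. Let $u_0=\frac13(2-x^2)_+^{3/2}$. By (6), every $\phi\in\mathcal C$ satisfies

$$
\int(1-x^2)\phi\le\int\phi\,|D|u_0=\int u_0\,|D|\phi\le\int u_0=\frac\pi2 .
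$$

Mollifications of $(2-x^2)_+^{1/2}$ belong to $\mathcal C$ and attain this value in the limit.

For $s=-R^2$, scaling the test functions by $R$ gives

$$
J(s)=s^2\,\mathcal J\big(B^{(R)},-1,1\big),\qquad B^{(R)}(x)=R^{-3}B(Rx).
$$

By (17), $\|B^{(R)}\|_*\le CR^{2\beta-2}\|B\|_*\to0$. Hence $J(s)\sim\frac\pi2s^2$. Monotonicity is clear from (2), and the other claims of Theorem 2(a) are in Lemma 8.

For Theorem 3, note that (19), (20) and the tightness of $B_n$ did not use assumption 3. If $s_N\to+\infty$, then $0\le J_n(s_N)\le\mathcal J(B_n,s_N',r^{-4})$, which tends to zero in probability by Lemma 8.

If $s_N=-R^2\to-\infty$, we scale by $R$ as above. The noise $B_n^{(R)}$ tends to zero in probability. Because $r\to1$, the interval $|x|<a/(\ell R)$ exhausts the line. By (20), the drift $R^{-2}g_{n,s_N}(Rx)$ converges locally uniformly to $x^2-1$ and is at least $-1+o(1)+r^{-4}x^2$. The two-sided argument of section 4.2 gives $J_n(s_N)/s_N^2\to\pi/2$. ∎

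## 5 Large $N$ analysis for Brownian disorder: the right tail

In this section $\xi=B'$ is white noise, and $J_\Omega(\xi-c)$ is defined as before, with $\int\xi\phi=-\int B\phi'$. By Lemma 7, the elements of $\mathcal C(\Omega)$ are bounded by $4|\Omega|$, and $J_\Omega(\xi-c)$ has finite moments.

We use two simple properties.

- A sum of elements of $\mathcal C$ with disjoint supports belongs to $\mathcal C$, because $|D|\phi\le0$ wherever $\phi$ vanishes. So $J_\Omega$ is superadditive in $\Omega$.
- By Brownian scaling, $J_\Omega(\xi-c)$ has the law of $c^{-3}J_{(0,T)}(\xi-1)$, where $T=c^2|\Omega|$.

Define

$$
\psi(T)=T^{-1}\,\mathbb EJ_{(0,T)}(\xi-1),\qquad \psi^*=\sup_{T>0}\psi(T).
$$

The second property gives

$$
\mathbb EJ_\Omega(\xi-c)=\frac{|\Omega|}{c}\,\psi(c^2|\Omega|)\le\frac{|\Omega|}{c}\,\psi^* .
\tag{21}
$$

### 5.1 The amplitude

Although we cannot solve the obstacle problem, we can compute $\psi^*$. The energy $W_\Omega$ diverges logarithmically for white noise, and the coefficient of the divergence can be found in two ways.

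**Lemma 9.** $\psi^*=1/\pi$.

*Proof.* Let $\Omega=(0,1)$. Let $\xi^K$ be the smooth stationary Gaussian process obtained by keeping the frequencies $|k|\le K$ of $\xi$. Its variance is $K/\pi$. We first show that

$$
\mathbb EW_\Omega(\xi^K)\sim\frac{\ln K}{2\pi}\qquad\text{as }K\to\infty .
\tag{22}
$$

For the upper bound, fix $\epsilon>0$. By the Poincaré inequality on $\mathsf H_\Omega$, there is $\epsilon'>0$ with $(1+\epsilon)\mathcal E(u,u)\ge\langle u,(\epsilon'+|D|)u\rangle$. Dropping the constraints on $u$, we get

$$
W_\Omega(\xi^K)\le\frac{1+\epsilon}2\,\big\langle\mathbf 1_\Omega\xi^K,(\epsilon'+|D|)^{-1}\mathbf 1_\Omega\xi^K\big\rangle .
$$

The mean of the scalar product is

$$
\int\!\!\int_{|k|\le K}\frac{|\hat{\mathbf 1}_\Omega(q)|^2}{\epsilon'+|k+q|}\,\frac{dk\,dq}{4\pi^2}\le\frac1\pi\ln\Big(1+\frac K{\epsilon'}\Big).
$$

For the lower bound, let $V=(1+|D|)^{-1}\xi^K$ and $V^*=\sup_\Omega|V|$. Uniformly in $K$, we have $\mathbb EV(x)^2\le C$ and $\mathbb E|V(x)-V(y)|^2\le C|x-y|$. So $V^*$ is bounded in $L^2$.

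Take a smooth $\chi$ supported in $\Omega$ with $0\le\chi\le1$, and use the trial function $u=\chi\,(V+V^*)\ge0$. The terms containing $V^*$ have bounded means. For the other terms,

$$
\mathbb E\int\chi V\xi^K=\frac{\ln(1+K)}\pi\int\chi ,
$$

$$
\mathbb E\,\mathcal E(\chi V,\chi V)=\int\!\!\int_{|k|\le K}\frac{|k+q|\,|\hat\chi(q)|^2}{(1+|k|)^2}\,\frac{dk\,dq}{4\pi^2}=\frac{\ln K}\pi\int\chi^2+O(1).
$$

Letting $K\to\infty$ and then $\chi\to\mathbf 1_\Omega$ proves (22).

On the other hand, Lemma 5(iv) gives

$$
\mathbb EW_\Omega(\xi^K)=\int_0^\infty\mathbb EJ_\Omega(\xi^K-c)\,dc .
\tag{23}
$$

Disjoint frequency bands of $\xi$ are independent and centered. By Jensen's inequality, the integrand is non-decreasing in $K$ and at most $\mathbb EJ_\Omega(\xi-c)$. It converges to that value as $K\to\infty$, as one sees by testing with finitely many $\phi$.

We bound (23) from above by splitting the range of $c$.

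- The range $c\le1$ contributes $O(1)$.
- By (21), the range $1\le c\le\sqrt K\ln K$ contributes at most $\psi^*\ln(\sqrt K\ln K)$.
- The remaining range contributes $o(1)$, because $J_\Omega(\xi^K-c)\le4\int_\Omega(\xi^K-c)_+$.

Comparing with (22), we get $\psi^*\ge1/\pi$.

For the reverse inequality, fix $T$ and $K_0$, and let $\psi_0=T^{-1}\mathbb EJ_{(0,T)}(\xi^{K_0}-1)$. The interval $\Omega$ contains $\lfloor c^2/T\rfloor$ disjoint intervals of length $T/c^2$. Brownian scaling turns the cutoff $K$ into $K/c^2$. So, for $c^2\le K/K_0$,

$$
\mathbb EJ_\Omega(\xi^K-c)\ge\lfloor c^2/T\rfloor\,c^{-3}\,T\psi_0 .
$$

Thus (23) is at least $\frac12\psi_0\ln K+O(1)$, and (22) gives $\psi_0\le1/\pi$. Letting $K_0\to\infty$ gives $\psi(T)\le1/\pi$ for every $T$. ∎

### 5.2 Proof of Theorem 2(b)

We show that for large $s$ the problem (2) splits into local problems with the constant drifts $c=s+x^2$. The answer is then

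$$
\int\frac{dx}{\pi(s+x^2)}=\frac1{\sqrt s}.
$$

*Lower bound.* Fix $T$ and $R$. Fill $(0,R\sqrt s)$, up to a last incomplete piece, with consecutive intervals $\Omega_i=(x_i,x_{i+1})$ such that $c_i^2|\Omega_i|=T$, where $c_i=s+x_{i+1}^2$. Use the mirror images of these intervals on the negative axis.

By superadditivity, $J(s)\ge\sum_ic_i^{-3}X_i$. On each half-line, the $X_i$ are independent copies of $J_{(0,T)}(\xi-1)$. The weights are comparable to one another, their number tends to infinity, and

$$
\sum_ic_i^{-3}=\frac1T\sum_i\frac{|\Omega_i|}{c_i}\sim\frac{2\arctan R}{T\sqrt s}.
$$

By Chebyshev's inequality, $\sqrt s\sum_ic_i^{-3}X_i\to2\psi(T)\arctan R$ in probability. Optimizing over $T$ and $R$ and using Lemma 9, we obtain

$$
\big(1-\sqrt s\,J(s)\big)_+\to0\quad\text{in probability}.
\tag{24}
$$

*Cutting a test function.* Let $\mathcal H$ be the Hilbert transform. For $\phi\in\mathcal C$ we have $(\mathcal H\phi)'=|D|\phi\le1$. So for $0<y<t$,

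$$
\mathcal H\phi(x+y)-t\le\mathcal H\phi(x)\le\mathcal H\phi(x-y)+t .
$$

Average in $y$ against a fixed smooth probability density, rescaled to $(0,t)$. The Hilbert transform of this density is $O(1/t)$. Hence $|\mathcal H\phi|\le t+C\|\phi\|_1/t$ for every $t>0$, and therefore $|\mathcal H\phi|\le C\|\phi\|_1^{1/2}$.

For a smooth compactly supported $\chi$, Taylor's formula gives

$$
|D|(\chi\phi)-\chi|D|\phi=\frac1\pi\,\mathrm{p.v.}\!\int\frac{(\chi(x)-\chi(y))\,\phi(y)}{(x-y)^2}\,dy
=\chi'\,\mathcal H\phi+O\big(\|\chi''\|_\infty\|\phi\|_1\big).
$$

Thus, if $0\le\chi\le1$,

$$
|D|(\chi\phi)\le1+C_\chi\big(\|\phi\|_1^{1/2}+\|\phi\|_1\big).
\tag{25}
$$

*Upper bound.* In (2) we may restrict to those $\phi$ for which the bracket is nonnegative. These satisfy $s\|\phi\|_1\le J(0)$.

Fix $\epsilon\in(0,1)$. Take a smooth partition of unity $\chi_j=\chi(\cdot-j)$, with $\chi_j$ supported in $\Omega_j=(j-\epsilon,j+1+\epsilon)$. By (25), $\chi_j\phi/(1+\epsilon_s)\in\mathcal C(\Omega_j)$. Here $\epsilon_s$ does not depend on $j$ or $\phi$, and it tends to zero almost surely as $s\to\infty$. Writing $\phi=\sum_j\chi_j\phi$, we get

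$$
\sqrt s\,J(s)\le(1+\epsilon_s)\,\Sigma_s,\qquad
\Sigma_s=\sqrt s\,\sum_jJ_{\Omega_j}\Big(\xi-s-\inf_{\Omega_j}x^2\Big).
$$

By (21) and Lemma 9, $\mathbb E\Sigma_s\le1+2\epsilon+o(1)$.

This bound also holds when $B$ is odd. Only the two intervals containing the origin need a further argument. On each of them, split the noise into its parts on the two half-lines and give half of the drift to each part. Subadditivity of the supremum, Jensen's inequality and (21) show that these intervals contribute $O(s^{-1/2})$ to $\mathbb E\Sigma_s$.

By (24), $\mathbb E(1-\Sigma_s)_+\to0$. Hence $\mathbb E(\Sigma_s-1)_+\le2\epsilon+o(1)$. Since $\epsilon$ is arbitrary, Markov's inequality and (24) give $\sqrt s\,J(s)\to1$ in probability.

As $J$ is non-increasing, it follows that $J$ is almost surely positive everywhere. Finally, $J(s)$ is bounded below by a non-degenerate Gaussian variable, obtained by fixing one $\phi\ne0$. Being finite, it cannot be constant. ∎

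### 5.3 Proof of Corollary 4

For $\Lambda_H$ we have $B'(x)=H|x|^{H-1}$. Fix a nonzero $\phi\in\mathcal C$ and test (2) with $b\,\phi(x/b)$. The value is at least $cb^{1+H}-C(|s|b^2+b^4)$, which is positive for small $b$. For $\Lambda=\mathbb Z$ we have $B=0$, so $J(s)=0$ for $s\ge0$.

The interval $[L_c,L_c+tN^{-1/6}]$ corresponds to $s=o(1)$. By Theorem 1,

$$
\frac{N^{2/3}}{\ell^{1+H}}\,\ln\frac{Z_N(L_c+tN^{-1/6})}{Z_N(L_c)}
$$

converges in law to a positive multiple of $J(0)$. In both cases $J(0)>0$ almost surely, and $\ell^{1+H}\gg N$. ∎

## 6 Conclusion

We have studied the reunion sums of [5] over modes whose counting function has fluctuations of exponent $H\in(1/3,1)$. Near the critical point, their third order law holds outside a window of relative width $N^{-2(1-H)/(3-H)}$, and this width is attained. Inside the window, the scaling function is given by the variational problem (2). For Poisson modes it is random, with tails $\frac\pi2s^2$ on the left and $s^{-1/2}$ on the right.

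The condition $H>1/3$ enters twice. It makes the critical pressure larger than the error in Proposition 6, and it makes the integral in Lemma 8 converge. We make no claim for $H\le1/3$. Our formula for the width reduces to $N^{-2/3}$ at $H=0$, and it remains open exactly how rigid the modes must be for the Tracy–Widom laws to survive.

## Appendix A. Proof of Lemma 5

Parts (i) and (ii) are the Lewy–Stampacchia inequality and the comparison principle, which are known for the fractional Laplacian (see [19]). We include proofs for completeness.

The form

$$
\mathcal E(u,u)=\frac1{2\pi}\iint\frac{(u(x)-u(y))^2}{(x-y)^2}\,dx\,dy
$$

is coercive on $\mathsf H_\Omega$. This gives existence and uniqueness of the maximizer. The formula also shows that $\mathcal E(v_+,v_+)\le\mathcal E(v,v_+)\le\mathcal E(v,v)$.

(i) Consider the concave functional

$$
\int f_+v-\int f_-v_+-\tfrac12\mathcal E(v,v)
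$$

on all of $\mathsf H_\Omega$. It agrees with the original functional when $v\ge0$, and it does not decrease when $v$ is replaced by $v_+$. So $u$ maximizes it without constraint. The first order condition reads

$$
\mathcal E(u,v)=\int(f_+-\chi f_-)\,v\qquad\text{for all }v\in\mathsf H_\Omega,
$$

where $0\le\chi\le1$ and $\chi=1$ on $\{u>0\}$. This is (i).

(ii) The function $v=(u-u_*)_+$ vanishes outside $\{u>0\}$. Hence

$$
\mathcal E(v,v)\le\mathcal E(u-u_*,v)=\int\big(f-|D|u_*\big)\,v\le0,
$$

and $v=0$.

(iii) For $\phi\in\mathcal C(\Omega)$, part (i) gives $\int f\phi\le\mathcal E(u,\phi)=\int u\,|D|\phi\le\int u$.

Conversely, let $\phi$ minimize $G(v)=\frac12\mathcal E(v,v)-\int v$ among the $v\in\mathsf H_\Omega$ that vanish almost everywhere outside $\{u>0\}$. Since $G(v_+)\le G(v)$, we have $\phi\ge0$. The first order condition for $\phi$, tested with $u$, and part (i) give

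$$
\int u=\mathcal E(\phi,u)=\int f\phi .
$$

Let $v\ge0$ be any smooth compactly supported function on $\mathbb R$, and let $t>0$. Then $(\phi-tv)_+$ is admissible, so

$$
G(\phi-tv)\ge G\big((\phi-tv)_+\big)\ge G(\phi).
$$

Letting $t\to0$ gives $\mathcal E(\phi,v)\le\int v$. Thus $|D|\phi\le1$ on $\mathbb R$ in the sense of distributions. Contract $\phi$ slightly about the center of $\Omega$, using the scaling that preserves this inequality, and then mollify. This produces elements of $\mathcal C(\Omega)$ converging to $\phi$ in $L^1$. Hence $J_\Omega(f)\ge\int u$.

(iv) The function $c\mapsto W_\Omega(f-c)$ is convex and vanishes for large $c$. If $u_c$ is the maximizer for $f-c$, then $-\int u_c$ is a subgradient at $c$. Integrating in $c$ and using (iii) gives the formula. ∎
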